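\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Aff}{\operatorname{Aff}}

\title{Two Baseline Covariates Identify the Joint Distribution of Potential Outcomes under a Causal Pie Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The proportions of people helped and harmed by a treatment depend on the joint distribution of potential outcomes. \citet{shahn} identified this distribution from one study using a covariate that is independent of $Y(1)$ given $Y(0)$, and then argued that a causal pie model nearly always rules out such a covariate. We show that the pie model supplies an identification argument of its own. Suppose treatment switches some unmeasured slices on and others off, through mechanisms that are conditionally independent, and no pie contains slices of both kinds. We use one covariate that shifts these slices and a second that shifts the remaining slices. Under two relevance conditions, the joint distribution is point identified. The analyst need not know the pies or the number of mechanisms, and an unmeasured discrete variable may confound both the mechanisms and the treatment. In the simplest case, a $5\times3$ table of subgroups suffices. For a given pie structure and enough levels of the first covariate, we find the exact number of levels the second covariate needs: identification holds for almost every parameter value at or above this number, and fails for almost every value below it. We also give a root-$n$ estimator, and bounds for pies that mix the two kinds of slice.
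\end{abstract}

\section{Introduction}

An experiment reveals the distributions of the potential outcomes $Y(0)$ and $Y(1)$, but not how they are paired. The pairing determines the probabilities of causation, and whether a treatment that helps on average also harms some people. In general these quantities can only be bounded \citep{tian,kallus}. Point identification has come mainly from two sorts of assumption. The first forbids some response types, as monotonicity does. \citet{koch} characterize the restrictions of this sort that suffice; for a binary treatment and outcome, one of the four types must be assumed away. The second posits covariates that satisfy an independence condition given potential outcomes \citep{shingaki,wu}.

\citet{shahn} brought the approach of \citet{wu} to a single study, using a covariate $S$ with $S\ind Y(1)\mid Y(0)$. They then examined this condition under the sufficient cause, or causal pie, model of \citet{rothman}. A covariate associated with slices that treatment changes violates the condition directly. A covariate associated only with other slices violates it through a collider. Apart from unusual cases, neither kind works. Can one study identify the joint distribution for a treatment that both helps and harms, under assumptions that a pie model satisfies without numerical coincidences?

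We show that it can, by using one covariate of each kind. Our independence assumptions concern slices and never condition on an outcome. They force the observed subgroup risks onto an algebraic variety that is a product, with one factor for each mechanism through which treatment acts. We prove that this factorization is unique. It therefore reveals the risks under treatments that nobody received, in which some mechanisms operate and others do not. The largest of these risks is the probability that the outcome occurs under at least one of the two real treatments, and this number determines the joint distribution.

Several ingredients have precedents. Dividing a treatment into components is the idea behind separable effects \citep{robins}, and \citet{piccininni} combine it with unmeasured independent mechanisms. If two components can be assigned separately and act through different pies, the joint distribution is known to be identified \citep[][Example 5, following Pearl]{koch}. The last step of our proof is a version of that fact. Our task is to recover the missing arms when the components can be neither assigned nor measured. \citet{fu} learns about mechanisms from subgroup effects, with a measured mediator. Recovering latent factors that are independent given an auxiliary variable is the idea of nonlinear independent component analysis \citep{hyvarinen}, which uses an invertible transformation of the factors; here their only observed consequence is one binary outcome. Our two covariates resemble the proxies of \citet{miao}, but both may affect the outcome directly. The use of algebraic geometry for generic identification follows \citet{allman}.

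Section \ref{sec:setup} sets out the model. Section \ref{sec:id} gives the identification theorem and the threshold for the number of covariate levels. Section \ref{sec:est} treats estimation, Section \ref{sec:plaus} assesses the assumptions, and Section \ref{sec:sens} relaxes the restriction on pies. Section \ref{sec:ex} works through an example.

\section{Notation, Setup, and Assumptions}\label{sec:setup}

We observe $n$ independent copies of $(A,Y,S,W)$. The treatment $A$ and the outcome $Y=Y(A)$ are binary. The baseline covariates $S$ and $W$ take values in finite sets $\cS$ and $\cW$. We call the levels of $S$ \emph{strata} and the levels of $W$ \emph{contexts}. Everything may be read as conditional on further covariates.

Let $M(a)$ be the vector of binary slices that treatment or $S$ influences directly, evaluated under treatment $a$. There are finitely many pies. Pie $p$ consists of a possibly empty set $T_p$ of these slices and a \emph{complement} $C_p$, which indicates that all of its other slices are present. Writing $m^T=\prod_{i\in T}m_i$,
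\begin{equation}\label{eq:pie}
Y(a)=f(M(a),C),\qquad f(m,c)=\max_p\, c_p\,m^{T_p}.
\end{equation}
The slices in $M$ are divided into $k\ge2$ blocks $M_1,\dots,M_k$, which we call \emph{mechanisms}. Finally, $L$ is a common cause with values in a finite set $\cL$ of \emph{classes}. None of $M$, $C$ and $L$ is observed.

\begin{assumption}\label{a:mono}
\textbf{Monotone mechanisms:} Each mechanism is either promoted by treatment, $M_j(1)\ge M_j(0)$, or suppressed by it, $M_j(1)\le M_j(0)$.
\end{assumption}

\begin{assumption}\label{a:unmixed}
\textbf{No mixed pies:} No pie contains slices from both a promoted and a suppressed mechanism.
\end{assumption}

\begin{assumption}\label{a:ind}
\textbf{Independence within classes:} $(W,C)\ind(S,A,M(0),M(1))\mid L$. Given $(S,L)$, the treatment $A$ and the $k$ pairs $(M_j(0),M_j(1))$ are mutually independent. Every value of $(A,S,L)$ has positive probability.
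\end{assumption}

For illustration, consider the voter mailings studied by \citet{shahn}. A mailing might create a sense of being watched, a promoted mechanism, and destroy a private wish to take part, a suppressed mechanism. Either motive produces a vote only together with a complement, such as enough free time. Then $S$ should predict the motives, and $W$ should predict the ease of voting.

The complements may be arbitrarily dependent, as may the slices within a mechanism. All four response types can occur. Since $A$ may depend on $L$, exchangeability given the observed covariates is not assumed.

With one class, Assumption \ref{a:ind} makes $S$ and $W$ independent, but this is inessential. Suppose instead that $(A,M(0),M(1))\ind(W,C)\mid S$ and $C\ind S\mid W$, and that every pair $(s,w)$ occurs. Weighting by $\PP(w)/\PP(w\mid s)$ then restores the independence without changing any distribution conditional on $(S,W)$.

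\section{Identification}\label{sec:id}

For $e\in\{0,1\}^k$, define the \emph{hybrid} outcome $Y(e)=f(M_1(e_1),\dots,M_k(e_k),C)$. Let $e^*_j=1$ for promoted mechanisms and $e^*_j=0$ for suppressed ones. Assumption \ref{a:mono} gives $Y(e^*)\ge Y(e)$ for every $e$. By Assumption \ref{a:unmixed}, a pie completed under $e^*$ is also completed under treatment or under control. Hence
\begin{equation}\label{eq:union}
\max\{Y(0),Y(1)\}=Y(e^*)=\max_eY(e).
\end{equation}
It therefore suffices to identify the hybrid risks, even without knowing which is which.

\subsection{Two Slices}\label{sec:two}

Suppose there is one class, one promoted slice with prevalence $q_1(a,s)$, and one suppressed slice with prevalence $q_2(a,s)$. Then
\[
\PP(Y=1\mid A=a,S=s,W=w)=F_w\{q_1(a,s),q_2(a,s)\},
\]
where $F_w$ is an unknown linear combination of $1,q_1,q_2$ and $q_1q_2$. Take three contexts for which $1,F_1,F_2,F_3$ are linearly independent. Each arm of each stratum gives a point in $\mathbb R^3$, and these points lie on an affine image of the saddle surface $\{(q_1,q_2,q_1q_2)\}$.

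A quadratic equation satisfied by the points pulls back to a polynomial of degree at most two in each of $q_1$ and $q_2$. Such a polynomial has nine coefficients, so the ten points from five strata in general position force it to vanish. The saddle is then the only quadric through the data.

Exactly two lines in the saddle pass through each of its points, one holding $q_1$ fixed and one holding $q_2$ fixed. The lines through a stratum's control point meet the lines through its treated point at the two hybrids. By \eqref{eq:union}, the hybrid with the larger risk gives $\PP(Y(0)=1\text{ or }Y(1)=1\mid s,w)$.

\subsection{The General Case}

Let $\mathcal T_j$ consist of all unions, including the empty union, of the parts of the sets $T_p$ that lie in mechanism $j$. The distribution of this mechanism matters only through the vector
\[
u_j(a,s,l)=\big(\mathbb E[M(a)^T\mid S=s,L=l]\big)_{T\in\mathcal T_j}.
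\]
Its coordinate at $T=\emptyset$ equals 1.

The mechanism may have internal structure that confines these vectors to an unknown family $X_{lj}$. We take $X_{lj}$ to be an irreducible complex affine variety of positive dimension in the hyperplane $u_\emptyset=1$. We require it to be \emph{prime}, which expresses that the mechanism cannot be divided further. To define this, let $\Aff(X)$ be the space of affine functions restricted to $X$. A \emph{splitting} is an isomorphism $X\cong X'\times X''$ of affine varieties under which $\Aff(X)=\Aff(X')\Aff(X'')$, where a product of spaces means the span of products. A variety is prime if it has no splitting into two factors of positive dimension.

Every curve is prime. So is the whole hyperplane, because a product of two nonconstant affine functions on it is not affine. In that case we call the mechanism \emph{unrestricted}.

Let $V_{lj}$ be the linear span of $X_{lj}$. Put $V_l=\bigotimes_jV_{lj}$ and $V=\bigoplus_lV_l$, and define
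\begin{align*}
v(a,s)&=\Big(\PP(L=l\mid A=a,S=s)\ \textstyle\bigotimes_ju_j(a,s,l)\Big)_{l\in\cL}\in V,\\
x(a,s)&=\big(\PP(Y=y,W=w\mid A=a,S=s)\big)_{y,w}.
\end{align*}
Since $1-f(m,c)=\prod_p(1-c_pm^{T_p})$, each function $m\mapsto\PP(f(m,C)=y,W=w\mid L=l)$ is a unique linear combination of monomials $m^{U_1}\cdots m^{U_k}$ with $U_j\in\mathcal T_j$. The coefficients form a matrix $B$, and Assumption \ref{a:ind} gives
\[
x(a,s)=Bv(a,s).
\]
All the vectors $v(a,s)$ lie in the cone
\begin{equation}\label{eq:cone}
\cK=\bigoplus_l\cK_l,\qquad \cK_l=\text{closure of }\Big\{t\textstyle\bigotimes_ju_j:\ t\in\mathbb C,\ u_j\in X_{lj}\Big\}.
\end{equation}
Fix a degree $d$. For unrestricted mechanisms we use $d=2$.

\begin{assumption}\label{a:w}
\textbf{W-relevance:} $B$ is injective on $V$.
\end{assumption}

\begin{assumption}\label{a:s}
\textbf{S-relevance:} The homogeneous polynomials of degree $d$ on $V$ that vanish at every $v(a,s)$ have common zero set $\cK$.
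\end{assumption}

Assumption \ref{a:w} asks that the contexts respond differently to the mechanisms. Assumption \ref{a:s} asks that the strata vary enough to trace out the cone. Write
\[
R(e,s,l,w)=\PP(Y(e)=1,W=w\mid S=s,L=l).
\]

\begin{theorem}\label{th:main}
Under Assumptions \ref{a:ind}--\ref{a:s}, the observed distribution determines $|\cL|$, $k$, $\PP(L=l\mid A=a,S=s)$ and all the hybrid risks $R(e,s,l,w)$, up to relabeling the classes and the mechanisms within each class. If Assumptions \ref{a:mono} and \ref{a:unmixed} also hold, it determines the distribution of $(Y(0),Y(1),A,S,W)$. In particular,
\begin{equation}\label{eq:main}
\begin{split}
&\PP(Y(0)=0,Y(1)=1,A=a,W=w\mid S=s)\\
&\qquad=\sum_l\PP(A=a,L=l\mid S=s)\Big\{\max_eR(e,s,l,w)-R(\mathbf 0,s,l,w)\Big\}.
\end{split}
\end{equation}
The pies, the directions of the mechanisms and the families $X_{lj}$ need not be known.
\end{theorem}
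\begin{proof} See Appendix. \end{proof}

The polynomial equations satisfied by the observed vectors recover the cone $B\cK$. This cone has just one decomposition of the form \eqref{eq:cone}, which gives the classes. Each summand has just one factorization into primes, which gives the mechanisms. A hybrid takes some factors from the treated point and the rest from the control point.

\subsection{The Number of Covariate Levels}\label{sec:levels}

Fix $|\cL|$ and a pie structure in which each pie draws on at most one mechanism, every mechanism appears in some pie, and some pie has $T_p=\emptyset$. Let at least one mechanism be promoted and at least one suppressed, and let all be unrestricted.

Let $\Theta$ be the set of all strictly positive choices of the following distributions: $(S,L)$; $A$ given $(S,L)$; $(W,C)$ given $L$; and each $(M_j(0),M_j(1))$ given $(S,L)$, on the pairs its direction allows. For a randomized experiment, hold the distribution of $A$ fixed. Assumptions \ref{a:mono}--\ref{a:ind} hold throughout $\Theta$. Put
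\[
\kappa=|\cL|\sum_j(|\mathcal T_j|-1),\qquad D=\dim V=|\cL|\prod_j|\mathcal T_j|.
\]

\begin{theorem}\label{th:levels}
The following hold for Lebesgue almost every $\theta\in\Theta$.
\begin{enumerate}
\item[(a)] If $|\cW|\ge D$ and $|\cS|\ge D(D+1)/2$, then Assumptions \ref{a:w} and \ref{a:s} hold with $d=2$.
\item[(b)] If $|\cW|>\kappa$ and $|\cS|>2|\cW|D$, then every $\theta'\in\Theta$ with the same observed distribution has the same distribution of $(Y(0),Y(1),A,S,W)$.
\item[(c)] If $|\cW|\le\kappa$, then for any number of strata, some $\theta'\in\Theta$ has the same observed distribution and a different value of $\PP(Y(0)=0,Y(1)=1)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix. \end{proof}

Thus $\kappa+1$ contexts are necessary and, given enough strata, sufficient. With one class and $k$ mechanisms of one slice each, the threshold is $k+1$, although the slices have $2^k$ joint states. Identification therefore persists when $B$ is far from injective. Part (c) shows that no refinement of $S$ can replace the second covariate.

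\section{Estimation}\label{sec:est}

The data form a contingency table whose cell probabilities are polynomials in $\theta$. Let $\psi(\theta)$ be one of the four joint probabilities of $(Y(0),Y(1))$. In the settings of Theorem \ref{th:levels}(a) or (b), let $\Theta^\circ$ be the interior of the set on which the stated conclusion holds. For the model of Section \ref{sec:two}, take the set on which Assumptions \ref{a:w} and \ref{a:s} hold. Although $\theta$ itself is not identified, we can maximize the likelihood over $\Theta^\circ$ and evaluate $\psi$ at any maximizer $\hat\theta$.

\begin{theorem}\label{th:est}
For almost every $\theta$, a maximizer exists with probability tending to one, and
\[
\sqrt n\{\psi(\hat\theta)-\psi(\theta)\}\xrightarrow{d}N(0,\nabla\psi^\top I^+\nabla\psi),
\]
where $I^+$ is the Moore--Penrose inverse of the Fisher information $I$ at $\theta$. The deviance converges in distribution to $\chi^2$ with $4|\cS||\cW|-1-\operatorname{rank}I$ degrees of freedom.
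\end{theorem}
\begin{proof} See Appendix. \end{proof}

The deviance gives a specification test for the chosen pie structure.

\section{Assessment of Assumption Plausibility}\label{sec:plaus}

The objection raised by \citet{shahn} applies to both of our covariates. Consider the equation stating that $\PP(Y(1)=1\mid Y(0)=0,S=s)$ is the same in two strata. After clearing denominators, it is polynomial in $\theta$. It fails at a boundary point of $\Theta$ where treatment changes no slice in just one of those strata, so it fails almost everywhere in $\Theta$. The corresponding equation for $W$ fails where all complements are absent in just one context. Both arguments also work conditionally on the other covariate. So, with enough covariate levels, almost every model in $\Theta$ violates their assumption for both $S$ and $W$ and satisfies ours.

Our assumptions remain substantive. Assumptions \ref{a:mono} and \ref{a:ind} restrict slices across treatment arms and cannot be verified from the data. Any direct association of $S$ with the complements, or of $W$ with the mechanisms, must be absorbed by $L$.

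Assumption \ref{a:s} requires $S$ to reach every mechanism. It fails if a slice is always present under treatment and always absent under control. With several classes, it also fails if the class probabilities never vary, or if a mechanism has the same distribution in two classes in every arm and stratum. These are null sets in $\Theta$, but subject-matter considerations could put a study in one of them.

\section{Sensitivity Analysis}\label{sec:sens}

We now allow mixed pies. Let $h=\PP(Y(0)=0,Y(1)=1)$, and let $h^+$ be the value that \eqref{eq:main} assigns to it. The inequality $Y(e^*)\ge\max\{Y(0),Y(1)\}$ does not use Assumption \ref{a:unmixed}, so $h\le h^+$.

For a lower bound, suppose each mechanism is a single slice. Within each class, rescale the prevalence of each slice so that its minimum over $(a,s)$ is 0 and its maximum is 1. For $m\in\{0,1\}^k$, let $\tilde F_{lw}(m)$ be the risk in class $l$ and context $w$ when slice $j$ has its minimum prevalence if $m_j=0$ and its maximum prevalence if $m_j=1$. Let $\tilde M(0),\tilde M(1)$ be slices with the rescaled prevalences that satisfy Assumptions \ref{a:mono} and \ref{a:ind}. Define
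\[
h^-=\mathbb E\big[\max\{\tilde F_{LW}(\tilde M(1))-\tilde F_{LW}(\tilde M(0)),\,0\}\big].
\]
Let $\Delta^+(s,l)$ and $\Delta^-(s,l)$ be the total absolute changes in rescaled prevalence that treatment causes in the promoted and the suppressed slices.

\begin{theorem}\label{th:sens}
Consider models with single-slice mechanisms that satisfy Assumptions \ref{a:mono} and \ref{a:ind}--\ref{a:s}. Then $h^-$ and $h^+$ are identified, and
\[
h^-\le h\le h^+,\qquad h^+-h^-\le\mathbb E[\Delta^+(S,L)\Delta^-(S,L)].
\]
The lower bound is always attained. If one of the models that fit the data has no mixed pie, the identified set is exactly $[h^-,h^+]$. The same statements hold conditionally on $(S,W)$.
\end{theorem}
\begin{proof} See Appendix. \end{proof}

When treatment moves the slices little compared with their variation across strata, the error from ignoring mixed pies is therefore of second order.

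\section{Numerical Example}\label{sec:ex}

In the setting of Section \ref{sec:two}, let each slice belong to one pie. Let the two complements be independent, with probabilities $(1/2,1/2)$, $(1/2,1)$ and $(1/4,1)$ in the three contexts. Let the prevalences $(q_1,q_2)$ be as follows.
\[
\begin{array}{l|ccccc}
\text{Stratum}&1&2&3&4&5\\\hline
\text{Control}&(.2,.8)&(.1,.9)&(.1,.6)&(.1,.3)&(.4,.7)\\
\text{Treated}&(.4,.2)&(.4,.5)&(.9,.3)&(.9,.1)&(.9,.6)
\end{array}
\]
Three points lie on each of the lines $q_1=.1,.4,.9$, so they are in the general position required. The analyst sees only the risks. In terms of $g_w=1-F_w$, the unique quadric through them is
\[
(2g_1-g_2)(2g_3-g_2)=g_2.
\]
Its lines hold one of the two factors fixed.

In stratum 1 the control risks are $(.46,.82,.81)$ and the treated risks are $(.28,.36,.28)$. The two factors equal $(.9,.2)$ and $(.8,.8)$ respectively. Exchanging factors gives hybrid risks $(.52,.84,.82)$ and $(.19,.28,.24)$. For an adverse outcome, the proportions harmed are thus $(.06,.02,.01)$, although treatment lowers the risk in all three contexts.

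In context 1, the usual bounds on the proportion harmed are $[0,.28]$. If mixed pies are allowed, Theorem \ref{th:sens} gives $[.01875,.06]$, which still shows that some people are harmed.

\section{Discussion and Future Work}

The causal pie model was raised as an obstacle to identifying joint potential outcome distributions. Under the assumptions above, it also provides a way to identify them. Either kind of covariate generally violates the conditional independence assumption, but together they reveal how the mechanisms of a treatment combine.

Our results are theoretical, and we have not studied finite-sample performance. The identifying information lies in the curvature of subgroup risks, so we expect very large studies to be needed. Inference that remains valid when this curvature is weak, or after the number of mechanisms has been selected from the data, is an open problem. The numbers of strata in Theorem \ref{th:levels} are sufficient but not minimal. Outcomes with more than two levels will need a further idea, since \eqref{eq:union} gives only the distribution of the larger potential outcome.

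\section*{Appendix}

Varieties are over $\mathbb C$. We use the following standard facts.
\begin{enumerate}
\item[(F1)] Products of irreducible varieties are irreducible, and products of normal varieties are normal. A rational function without poles on an irreducible normal projective variety is constant.
\item[(F2)] The cone of decomposable tensors is normal, smooth away from zero, and defined by quadrics. The tangent space to the rank-one matrices at $\alpha\otimes\beta\in U\otimes U'$ is $\alpha\otimes U'+U\otimes\beta$.
\item[(F3)] A linear map whose kernel meets a closed irreducible cone only at zero is finite on that cone. If some fiber is a single point at which the differential is injective, the map is also birational onto its image and preserves degree. Two finite birational maps from normal varieties onto one variety differ by a unique isomorphism.
\item[(F4)] The intersection of an irreducible projective variety of degree $\delta$ with a linear space has at most $\delta$ irreducible components \citep[Example 12.3.1]{fulton}.
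\end{enumerate}

\subsection*{Proof of Theorem \ref{th:main}}

We first prove two uniqueness lemmas. They are in the spirit of classical unique decomposition theorems, and we prove the forms we need directly.

\begin{lemma}\label{l:sum}
A linear isomorphism that carries one cone of the form \eqref{eq:cone} onto another carries each subspace $V_l$ onto one of the corresponding subspaces.
\end{lemma}

\begin{proof}
Identify the two spaces, so that $\cK=\bigoplus_l\cK_l=\bigoplus_r\cK'_r$. Let $P$ be the projection onto one $V'_r$ along the others. For $z,z'\in\cK$ and $t\in\mathbb C$, both $z+tPz$ and $Pz+(I-P)z'$ lie in $\cK$.

Regard $V_l$ as a space of matrices by separating the first tensor factor from the rest. Then $\cK_l$ is irreducible, spans $V_l$, and consists of the matrices $\alpha\otimes\beta$ with $\alpha$ and $\beta$ ranging over two cones. Since $k\ge2$ and each $X_{lj}$ has positive dimension, each of these two cones contains nonparallel vectors.

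\emph{$P$ preserves each summand.} Let $\pi_l$ be the projection onto $V_l$. Take a nonzero $z=\alpha\otimes\beta\in\cK_l$ and $z'\in\cK_{l'}$ with $l'\ne l$. The lines $z+t\pi_lPz$ and $z+t\pi_lP(z+z')$ lie in $\cK_l$. Their directions are tangent to the rank-one matrices at $z$, and hence so is the difference $y=\pi_lPz'$. By (F2), $(\lambda\otimes\mu)(y)=0$ for all linear forms with $\lambda(\alpha)=\mu(\beta)=0$. The matrix $y$ does not depend on $z$, and the annihilators of two nonparallel vectors span the dual space. Varying $\alpha$ and $\beta$ gives $y=0$. Thus $PV_{l'}\subseteq V_{l'}$ for every $l'$.

\emph{$P$ is zero or the identity on each summand.} For $z,z'\in\cK_l$, the matrices $Pz$, $(I-P)z'$ and their sum now lie in $\cK\cap V_l=\cK_l$, so they have rank at most one. Therefore the columns of the two matrices lie in a common line, or their rows do. Both conditions are closed, and $\cK_l\times\cK_l$ is irreducible. So one of them, say the first, holds for all pairs. If neither $P$ nor $I-P$ vanished on $\cK_l$, all the matrices $Pz$ and $(I-P)z'$ would have their columns in one fixed line. So would every element of $\cK_l$, a contradiction.

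The projections onto the $V'_r$ sum to the identity, so each $V_l$ lies in some $V'_r$. Symmetry finishes the proof.
\end{proof}

\begin{lemma}\label{l:prod}
Suppose $X\cong X_1\times\dots\times X_k$ and $\Aff(X)=\cA_1\cdots\cA_k$, where $\cA_j=\Aff(X_j)$ and each $X_j$ is irreducible, prime and of positive dimension. Then $X$ and $\Aff(X)$ determine the subspaces $\cA_j$ up to order.
\end{lemma}

\begin{proof}
First consider any two splittings $X\cong X_1\times X_2\cong X_1'\times X_2'$, with function spaces $\cA_1,\cA_2$ and $\cA_1',\cA_2'$. We claim that
\begin{equation}\label{eq:refine}
\cA_1=(\cA_1\cap\cA_1')(\cA_1\cap\cA_2').
\end{equation}
Let a hat denote the normalization of the projective closure. The projective closure of $X$ is the Segre product of the closures of its factors. By (F1), $\hat X=\hat X_1\times\hat X_2=\hat X_1'\times\hat X_2'$. Functions in $\Aff(X)$ have poles only along the irreducible divisors at infinity. Each such divisor has the form $E\times\hat X_2$ or $\hat X_1\times E$. Call these types 1 and 2.

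Suppose $\phi=\sum_i\alpha_i\beta_i$, where the $\alpha_i\in\cA_1$ are linearly independent and $\beta_i\in\cA_2$. Then \emph{every pole of a $\beta_i$ is a pole of $\phi$}. Indeed, let $b>0$ be the largest pole order of the $\beta_i$ along $E$, and let $t$ be a local equation for $E$ at its generic point. The restriction of $t^b\phi$ to $\hat X_1\times E$ is $\sum_i\alpha_i\,(t^b\beta_i)|_E$, which is nonzero by linear independence. The same statement holds with the factors exchanged, and for the primed splitting.

If $\phi$ has no pole of type 2, the $\beta_i$ therefore have no poles and are constant. Hence
\[
\cA_1=\{\phi\in\Aff(X):\phi\text{ has no pole of type 2}\}.
\]
Now write $\phi\in\cA_1$ as $\sum_i\alpha_i'\beta_i'$ with $\alpha_i'\in\cA_1'$ and $\beta_i'\in\cA_2'$, using as few terms as possible. Both lists are then linearly independent. Every pole of an $\alpha_i'$ or a $\beta_i'$ is a pole of $\phi$, so all these functions belong to $\cA_1$. This proves one inclusion in \eqref{eq:refine}. Conversely, a product on the right of \eqref{eq:refine} lies in $\Aff(X)$ and has no pole of type 2. The claim follows.

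By \eqref{eq:refine}, bases of $\cA_1\cap\cA_1'$ and $\cA_1\cap\cA_2'$ generate the coordinate ring of $X_1$. They therefore embed $X_1$ as a closed subvariety. Its image is a Cartesian product, because the first basis depends only on $X_1'$ and the second only on $X_2'$. This is a splitting of $X_1$. If $X_1$ is prime, one of the two intersections consists of constants, so $\cA_1\subseteq\cA_1'$ or $\cA_1\subseteq\cA_2'$.

Finally, take two prime factorizations $(\cA_j)$ and $(\cA_r')$. Apply the last conclusion to the splittings that separate factor $j$, and factor $r$, from the rest. For each $r$, either $\cA_j\subseteq\cA_r'$ or the functions in $\cA_j$ do not depend on $X_r'$. They are not all constant, so the first case occurs for some $r$. By symmetry $\cA_r'\subseteq\cA_{j'}$ for some $j'$. Distinct $\cA_j$ share only constants, so $j'=j$ and $\cA_j=\cA_r'$.
\end{proof}

To prove the theorem, take two models that satisfy Assumptions \ref{a:ind}--\ref{a:s} and have the same observed distribution. Mark the second with primes.

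\textbf{Step 1: the cone.} The common zero set of the degree-$d$ forms vanishing at all $x(a,s)$ is $B\cK$. To see this, note that any such form pulls back under $B$ to a form vanishing at all $v(a,s)$, and hence on $\cK$. A point outside $BV$ is excluded by the $d$th power of a linear form vanishing on $BV$. A point $Bz$ with $z\notin\cK$ is excluded by a form from Assumption \ref{a:s}, composed with a left inverse of $B$.

Thus $B\cK=B'\cK'$. Since the cones span $V$ and $V'$, there is a linear isomorphism $G:V'\to V$ with
\begin{equation}\label{eq:G}
G\cK'=\cK,\qquad B'=BG,\qquad Gv'(a,s)=v(a,s)\quad\text{for all }a,s.
\end{equation}
The remaining steps use \eqref{eq:G} and make no further use of Assumptions \ref{a:w} and \ref{a:s}.

\textbf{Step 2: the classes.} For $z\in V$, let $\sigma_l(z)$ be the coordinate of its $l$th summand at $(\emptyset,\dots,\emptyset)$, and put $\sigma=\sum_l\sigma_l$. The sum of the coordinates of $Bz$ is $\sigma(z)$, so $G$ preserves $\sigma$. By Lemma \ref{l:sum}, we may relabel classes so that $GV_l'=V_l$. Then $G$ preserves each $\sigma_l$. The probabilities $\PP(L=l\mid a,s)=\sigma_l(v(a,s))$ therefore agree in the two models. They are positive, so $G$ sends $\bigotimes_ju_j'(a,s,l)$ to $\bigotimes_ju_j(a,s,l)$.

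\textbf{Step 3: the mechanisms.} The section $\{\sigma_l=1\}$ of $\cK_l$ is $\{\bigotimes_ju_j:u_j\in X_{lj}\}$. It is isomorphic to $\prod_jX_{lj}$, and its affine functions are the span of products of those of the factors. By Lemma \ref{l:prod}, after relabeling, $G$ acts on this section as a product of affine isomorphisms $X_{lj}'\to X_{lj}$. The $j$th of these sends $u_j'(a,s,l)$ to $u_j(a,s,l)$ for both values of $a$. Hence $G$ sends $\bigotimes_ju_j'(e_j,s,l)$ to $\bigotimes_ju_j(e_j,s,l)$ for every $e$.

By Assumption \ref{a:ind}, applying $B$ to the latter vector gives the distribution of $(Y(e),W)$ given $S=s$ and $L=l$. Since $B'=BG$, these distributions agree in the two models.

\textbf{Step 4: the joint distribution.} Under Assumptions \ref{a:mono} and \ref{a:unmixed}, equation \eqref{eq:union} gives
\[
\PP(Y(0)=1\text{ or }Y(1)=1,\ W=w\mid s,l)=R(e^*,s,l,w)=\max_eR(e,s,l,w).
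\]
The maximum is unaffected by relabeling. Together with the distributions of $(Y(0),W)$ and $(Y(1),W)$ from Step 3, it determines that of $(Y(0),Y(1),W)$ given $(S,L)$. These variables are independent of $A$ given $(S,L)$. Averaging with the weights from Step 2 proves \eqref{eq:main} and the theorem. \qed

\subsection*{Proof of Theorem \ref{th:levels}}

\textbf{Free parameters.} Put $F_{lw}(m)=\PP(f(m,C)=1\mid L=l,W=w)$. The functions $1-f(\cdot,c)$ are the products $\prod_{p\in J}(1-m^{T_p})$ over sets $J$ of pies. By inclusion--exclusion they span all the monomials $m^{\bigcup_{p\in J}T_p}$. Since each pie draws on at most one mechanism, these are all $\prod_j|\mathcal T_j|$ monomials used to define $B$. The pie with $T_p=\emptyset$ puts zero among the functions, so their affine hull equals their span. Thus $F_{lw}$ is a surjective affine function of the distribution of $C$ given $(l,w)$.

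Row $(1,w)$ of $B$ is $B_{1w}=(\PP(w\mid l)F_{lw})_l$. With all other parameters fixed, these rows therefore range independently over open sets of real linear forms on $V$.

Similarly, $(u_j(0,s,l),u_j(1,s,l))$ is an affine function of the distribution of $(M_j(0),M_j(1))$. It is onto the product of the two hyperplanes. For a promoted mechanism, this follows because the pairs $(\mathbf 0,m)$ and $(m,\mathbf 1)$ are allowed for every $m$, and distinct monomials are linearly independent. The suppressed case is symmetric. By strict positivity, every sufficiently small change in the $F_{lw}$ and the $u_j(a,s,l)$ is realized within $\Theta$.

Each $v(0,s)$ is described by $\nu=\kappa+|\cL|-1$ free coordinates, namely its class probabilities and its vectors $u_j$. These vary over an open set, independently of one another, of the other strata and of $B$. The multiples of the possible values of $v(0,s)$ are Zariski dense in $\cK$. Below we repeatedly use Fubini's theorem and the fact that a nonzero polynomial vanishes only on a null set.

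\textbf{Part (a).} Almost everywhere, $D$ of the rows $B_{1w}$ are linearly independent. This gives Assumption \ref{a:w}.

By density, the tensors $v\otimes v$, as $v$ ranges over the possible values of $v(0,s)$, span the same space as $\{z\otimes z:z\in\cK\}$. Its dimension is at most $D(D+1)/2$. Some choice of $|\cS|$ values therefore spans it, and then almost every choice does. Every quadratic form vanishing at these values vanishes on $\cK$. Since $\cK$ is defined by quadrics, Assumption \ref{a:s} follows.

\textbf{Part (b).} Let $\theta'$ have the same observed distribution as $\theta$. The two models have the same cone $\cK$. We construct $G$ satisfying \eqref{eq:G}, after which Steps 2--4 above apply.

\emph{The map $B$ is finite and birational on $\cK$.} Fix $v=v(a,s)$. Since $|\cW|>\kappa\ge|\cL|$, the matrix $(\PP(w\mid l))$ has rank $|\cL|$ almost everywhere. Summing $Bz$ over $y$ gives $\sum_l\PP(w\mid l)\sigma_l(z)$, so $Bz$ determines every $\sigma_l(z)$. If $z\in\cK$ and $Bz$ is a multiple of $Bv$, then $z$ lies in
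\[
\cK_v=\{z\in\cK:\sigma_l(z)=\sigma(z)\sigma_l(v)\text{ for all }l\}
\]
and satisfies $B_{1w}(z-\sigma(z)v)=0$ for every $w$.

The cone $\cK_v$ has dimension $\kappa+1$: its part with $\sigma\ne0$ has that dimension, and its part with $\sigma=0$ has dimension $\kappa$. The equations are given by generic linear forms vanishing at $v$. Each in turn lowers the dimension of every component other than the line $\mathbb Cv$. There are at least $\kappa+1$ of them, so $z\in\mathbb Cv$. In particular, $\cK\cap\ker B=\{0\}$, and the fiber over $Bv$ is $\{v\}$.

The point $v$ is smooth on $\cK$. A tangent vector at $v$ in $\ker B$ has every $\sigma_l$ equal to zero, so it lies in a fixed space of dimension $\kappa$. Almost everywhere, the forms $B_{1w}$ have no common nonzero root there. All of this holds simultaneously for the finitely many $(a,s)$. By (F3), $B$ is finite and birational from $\cK$ onto the closed cone $\mathcal X=B\cK$, and $\deg\mathcal X=\deg\cK$.

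\emph{The closure of $B'\cK$ is $\mathcal X$.} For almost every $\theta$, the $\nu|\cS|$ free coordinates of the vectors $v(0,s)$ are algebraically independent over the countable field $\mathbb Q(B)$ generated by the entries of $B$.

Suppose $\mathcal X$ is not contained in the closure of $B'\cK$. That closure is defined over $\mathbb Q(B')$. So some homogeneous polynomial $g$ over this field vanishes on $B'\cK$ but not on $\mathcal X$. Then $g(Bv)$ is a nonzero polynomial in the free coordinates of $v$. It vanishes at every $v(0,s)$, because $Bv(0,s)=B'v'(0,s)$. Each stratum therefore contributes transcendence degree at most $\nu-1$ over $\mathbb Q(B,B')$. As $B'$ has $2|\cW|D$ entries,
\[
\nu|\cS|\le2|\cW|D+(\nu-1)|\cS|,
\]
contrary to hypothesis. So the closure of $B'\cK$ contains $\mathcal X$. It is irreducible of dimension at most $\dim\cK=\dim\mathcal X$, and hence equals $\mathcal X$.

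\emph{The map $B'$ is also finite and birational.} Pass to projective varieties, both of dimension $\nu$. Let $\mu\ge1$ be the degree of the dominant rational map induced by $B'$. A general linear space of codimension $\nu$ meets the image in $\deg\mathcal X$ general points. Its preimage is a linear section of the projectivized $\cK$. This section consists of $\mu\deg\mathcal X$ isolated points together with the projectivization of $\cK\cap\ker B'$. By (F4) it has at most $\deg\cK=\deg\mathcal X$ components. Thus $\mu=1$ and $\cK\cap\ker B'=\{0\}$.

\emph{Construction of $G$.} The cone $\cK$ is normal by (F1) and (F2). By (F3), $B'=B\circ G$ for a unique automorphism $G$ of $\cK$. Uniqueness implies $G(tz)=tG(z)$ for $t\neq0$. The coordinates of $G$ are therefore regular functions homogeneous of degree one, so they are linear. The same holds for $G^{-1}$. Since $\cK$ spans $V$, the map $G$ extends to a linear automorphism. Finally, $BGv'(a,s)=Bv(a,s)$, and this fiber is a single point. So $Gv'(a,s)=v(a,s)$, which proves \eqref{eq:G}.

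\textbf{Part (c).} Fix $s_0,l_0,w_0$. Let mechanism 1 be promoted and mechanism 2 suppressed. By strict positivity, treatment changes both $u_1(\cdot,s_0,l_0)$ and $u_2(\cdot,s_0,l_0)$. Choose an affine function $g_1$ that is 0 at the control value of $u_1$ and 1 at its treated value. Choose $g_2$ that is 1 at the control value of $u_2$ and 0 at its treated value.

Regard $F_{l_0w_0}$ as a function of the $u_j$, and add $\epsilon g_1g_2$ to it. In stratum $s_0$ this changes neither real arm, while it raises the risk of $Y(e^*)$ in class $l_0$ and context $w_0$ by $\epsilon$.

For $s\ne s_0$ and each $a$, hold the class probabilities fixed. Consider the map from the $\kappa$ free coordinates of the $u_j(a,s,l)$ to $(B_{1w}v(a,s))_w$. Its derivative consists of $|\cW|\le\kappa$ generic forms on a space of dimension $\kappa$, so it is surjective almost everywhere. By the implicit function theorem, we can move the $u_j(a,s,l)$ smoothly with $\epsilon$ so that these probabilities stay fixed. The distribution of $(A,S,W)$ is untouched. We obtain a path in $\Theta$ with constant observed distribution, and the path can be chosen without reference to the marginal distribution of $S$.

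Along the path, let $h_s(\epsilon)=\PP(Y(0)=0,Y(1)=1\mid S=s)$. By \eqref{eq:union},
\[
h_{s_0}'(0)=\PP(L=l_0,W=w_0\mid S=s_0)>0.
\]
Therefore $\sum_s\PP(S=s)h_s'(0)\ne0$ for almost every marginal distribution of $S$. \qed

\subsection*{Proof of Theorem \ref{th:est}}

The sets used to define $\Theta^\circ$ are semialgebraic and of full measure, so $\Theta^\circ$ has full measure. Let $\Phi$ map $\theta$ to the cell probabilities, and let $\rho$ be its generic rank. The Zariski closure $Z$ of $\Phi(\Theta)$ is irreducible of dimension $\rho$. For almost every $\theta\in\Theta^\circ$, the derivative of $\Phi$ has rank $\rho$ and $p=\Phi(\theta)$ is a nonsingular point of $Z$.

Near $p$, the real points of $Z$ form a manifold of dimension $\rho$, and $\Phi$ is a submersion onto it. So $\Phi$ has a smooth local right inverse with values in $\Theta^\circ$. By identification, there is a smooth function $\tilde\psi$ on this manifold such that $\psi(\theta')=\tilde\psi(\Phi(\theta'))$ whenever $\theta'\in\Theta^\circ$ and $\Phi(\theta')$ is near $p$.

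Let $\hat p$ maximize the likelihood over the compact set of probability vectors in $Z$. Its Kullback--Leibler divergence from the empirical distribution is at most that of $p$, so $\hat p\to p$ in probability. With probability tending to one, $\hat p$ thus lies in the manifold and in $\Phi(\Theta^\circ)$, and $\psi(\hat\theta)=\tilde\psi(\hat p)$.

In local coordinates $\eta$, we have a smooth multinomial model with positive cell probabilities and a Jacobian of full rank. In such a model, a consistent maximum likelihood estimator satisfies $\sqrt n(\hat\eta-\eta)\to N(0,I_\eta^{-1})$. The deviance is asymptotically $\chi^2$ with degrees of freedom equal to the number of cells minus $1+\rho$ \citep{birch}.

The matrix $J=\partial\eta/\partial\theta$ has full row rank, $I=J^\top I_\eta J$, and $\nabla\psi=J^\top\nabla\tilde\psi$. Hence $\operatorname{rank}I=\rho$ and $JI^+J^\top=I_\eta^{-1}$. The delta method gives the stated variance. \qed

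\subsection*{Proof of Theorem \ref{th:sens}}

\textbf{Identification.} No prevalence is constant within a class. Otherwise a linear form would vanish at every $v(a,s)$ but not on $\cK$, contrary to Assumption \ref{a:s}. So the rescaling is well defined. Step 3 of the proof of Theorem \ref{th:main} determines each prevalence up to an affine transformation, along with the risk as a function of the prevalences. The rescaled prevalences and $\tilde F$ are therefore determined up to permuting slices and exchanging the labels 0 and 1 of a slice. Neither operation changes $h^-$. Theorem \ref{th:main} also determines $h^+$.

\textbf{Validity.} The upper bound was shown in Section \ref{sec:sens}. Given $L$, draw binary pairs $N_{j0}\le N_{j1}$ whose means are the minimum and maximum prevalences of slice $j$, independently of one another and of everything else. The variables $N_{j,\tilde M_j(a)}$, $a=0,1$, have the same means and the same ordering as $M_j(a)$. An ordered binary pair is determined in distribution by its means, so we may take $M_j(a)=N_{j,\tilde M_j(a)}$.

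Then $Y(a)=\tilde f(\tilde M(a),N,C)$, where $\tilde f$ is nondecreasing in its first argument. Given $(\tilde M(0),\tilde M(1),S,L,W)$, the mean of $Y(a)$ is $\tilde F_{LW}(\tilde M(a))$. The conditional probability that $Y(0)=0$ and $Y(1)=1$ is at least the positive part of the difference of these means. Hence $h\ge h^-$.

\textbf{Attainment.} Use the slices $\tilde M$, with one pie for every set $T$ of slices. Give it the complement $C_T=\mathbf 1\{U\le\tilde F_{LW}(\mathbf 1_T)\}$, where $U$ is an independent uniform variable. Since $\tilde F$ is nondecreasing, $Y(a)=\mathbf 1\{U\le\tilde F_{LW}(\tilde M(a))\}$. This model reproduces the observed distribution and has $h=h^-$. It satisfies Assumptions \ref{a:mono} and \ref{a:ind} by construction. Assumptions \ref{a:w} and \ref{a:s} are unchanged by affine rescaling of the prevalences.

Any other model that fits the data can be written with these same slices and pies, by taking $C_T=\tilde f(\mathbf 1_T,N,C)$. The labels 0 and 1 agree across models, because the risk is nondecreasing in each prevalence and, by Assumption \ref{a:w}, nonconstant in some context. Mixing the distributions of the complements given $(L,W)$ preserves the observed distribution and the assumptions, and changes $h$ linearly. So the identified set is an interval. If a model without mixed pies fits the data, the interval contains $h^+$ by Theorem \ref{th:main}.

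\textbf{Width.} With $\vee$ denoting the coordinatewise maximum,
\[
h^+=\mathbb E\big[\tilde F_{LW}(\tilde M(0)\vee\tilde M(1))-\tilde F_{LW}(\tilde M(0))\big].
\]
This integrand equals the one defining $h^-$ unless treatment switches both a promoted and a suppressed slice of $\tilde M$. On that event they differ by at most one. By independence and the union bound, the event has probability at most $\Delta^+\Delta^-$ given $(S,L)$. Each of these arguments also applies conditionally on $(S,W)$. \qed

\end{document}
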